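# The Minimax Gap of Offline Imitation With Supplementary Dataset, for Every Expert Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives a few expert trajectories and many unlabeled trajectories whose law covers the expert's. We determine the best achievable imitation gap for every Markov chain that the expert may induce on the states, without assuming features, mixing or source labels. Say that one state *announces* another if it makes a visit to the latter more than $N$ times as likely as it was at the start. With $N$ demonstrations and polynomially many supplementary trajectories, the minimax gap is the expected length of the longest stretch of an expert trajectory whose states all announce its last state. This holds up to logarithmic factors in the gap and in $N$.

We also give an algorithm that needs no knowledge of the chain. It prompts a sequence predictor with prefixes of the demonstrations and matches the resulting short rollouts. If the expert's chain mixes quickly, one demonstration suffices, however many states there are. For random walks, the saving in demonstrations over behavioral cloning is bounded in dimension one, logarithmic in the horizon in dimension two, and polynomial from dimension three on.

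## 1 Introduction

Demonstrations known to come from an expert are expensive, while logs of mixed quality are cheap. Li, Xu, Yu and Luo (2023) studied how to combine the two. They showed that behavioral cloning (BC) on the pooled data keeps a bias, and that tabular importance weighting reduces exactly to BC on the expert data. Their positive result for weighting assumes features that linearly separate good samples from bad ones. Such features already encode much of what is to be learned, so two questions remain.

**(Q1)** In which environments can unlabeled trajectories replace demonstrations, and how many can they replace?

**(Q2)** Which algorithm achieves this when no features are given?

Worst-case rates do not answer (Q1). In some environments the supplementary data saves nothing, and in others it saves all demonstrations but one. We therefore fix the Markov chain that the expert induces on the states, and compute the minimax gap for that chain.

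The answer is given by *lead times*, which measure how long in advance the visit to a state becomes predictable. Theorem 1 shows that the minimax gap is the expected longest lead time, up to logarithms. Theorem 2 gives the corresponding formula when the behavior policy is only required to be close to the expert in KL divergence. Both theorems are two-sided for every chain. The main difficulty is the lower bound, which must turn long lead times in an arbitrary, non-reversible chain into a hard learning problem.

For (Q2) we propose *prompted replay*. The supplementary data cannot identify the expert. It does yield a predictor that makes few mistakes while following an expert trajectory and seeing its past actions. Given a prefix of a demonstration, this predictor usually continues correctly for a while, and the randomness of the environment carries it to states that no demonstration visited. Theorem 3 bounds the resulting gap in every MDP, including those where errors compound.

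## 2 Related Work

**Imitation With Supplementary Data.** DemoDICE (Kim et al., 2022), DWBC (H. Xu et al., 2022) and the method of Li et al. (2023) reweight individual samples. Proposition 1 shows that state-action frequencies alone cannot give the gains proved here. Chang et al. (2021) use non-expert data to learn the dynamics, and Yue et al. (2024) use it to reach demonstrated states. Our gains persist when actions have no effect on the dynamics.

**Sample Complexity of Imitation.** With $S_0$ states per step, the worst-case offline gap is of order $S_0H^2/N$. Known transitions improve the dependence on the horizon (Rajaraman et al., 2020, 2021). These bounds are vacuous for $N\le S_0$, which is our regime of interest. T. Xu et al. (2022) obtain a small gap from one trajectory when wrong actions lead to bad absorbing states.

The algorithm closest to ours is replay estimation (Rajaraman et al., 2020; Swamy et al., 2022), which simulates a policy cloned from the demonstrations wherever that policy is trusted. We instead simulate a history-dependent predictor learned from unlabeled data. Short rollouts branched from real data are used by Janner et al. (2019). Chen et al. (2025) study trajectory-level coverage in pre-training.

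**Learning From Untrusted Data.** Our problem is semi-verified in the sense of Charikar, Steinhardt and Valiant (2017). Meister and Valiant (2018) show that few verified labels suffice when each source labels a random tuple of items. Kausik, Tan and Tewari (2023) cluster trajectories drawn from well-separated mixing chains. We allow arbitrary Markov dependence within a trajectory. To our knowledge, no two-sided characterization for every chain was previously known.

**Tools.** Lead times are defined through the Martin kernel, whose connection with hitting probabilities is developed by Benjamini, Pemantle and Peres (1995). We also use the moment argument of Khas'minskii (1959), the integration behind Doob's $L\log L$ inequality, and randomized threshold rounding. The predictors adapt halving and multiplicative updates (Littlestone, 1988), online gradient descent (Zinkevich, 2003), and the perceptron bound.

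## 3 Preliminary

**Markov Decision Process.** There are $S$ states, $A\ge2$ actions, an initial distribution $\rho$, and unobserved rewards $r(s,a)\in[0,1]$. The kernel $P(\cdot|s,a)$ is substochastic, and its missing mass ends the trajectory $\tau=(s_1,a_1,\dots,s_T,a_T)$. From every state and under every policy, the expected length is at most $H$, where $H\ge2$. This covers episodic MDPs, by including the time step in the state, and discounted MDPs with discount $1-1/H$. The value $V(\pi)$ is the expected total reward.

**Imitation Learning.** The expert $\pi^E$ is a deterministic map from states to actions. The imitation gap of a learner $\hat\pi$ is $\mathbb E[V(\pi^E)-V(\hat\pi)]$. The *expert chain* is $(\rho,P^E)$, where $P^E(\cdot|s)=P(\cdot|s,\pi^E(s))$. It describes the expert's states but not its actions.

Expectations over trajectories refer to the expert unless stated otherwise. A subscript $x$ means that $s_1=x$. Define
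$$G(x,y)=\mathbb E_x\#\{h:s_h=y\},\qquad G(y)=\mathbb E\,\#\{h:s_h=y\}.$$
For a set $B$ of states, let $G(B)=\sum_{y\in B}G(y)$, and let $p(B)$ be the probability that the expert visits $B$. Statements about the chain concern only states with $G(y)>0$.

**Imitation With Supplementary Dataset.** The learner receives $N$ expert trajectories and $M$ trajectories of an unknown behavior policy $\beta$, all independent. The policy $\beta$ may be randomized and history-dependent. Write $\mathbb P^E$ and $\mathbb P^\beta$ for the two trajectory laws. We use either of the following assumptions.

**Assumption 1 (Second-Moment Coverage).** $\mathbb E[\mathbb P^E(\tau)/\mathbb P^\beta(\tau)]\le C$.

**Assumption 2 (KL Coverage).** $\mathbb E[\log_2(\mathbb P^E(\tau)/\mathbb P^\beta(\tau))]\le k$.

Assumption 1 bounds the second moment of the importance weights under $\beta$. It holds with $C=1/\alpha$ if each supplementary trajectory comes from the expert with probability $\alpha$, whatever policies produce the rest. It implies Assumption 2 with $k=\log_2C$.

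The symbols $\lesssim$ and $\gtrsim$ hide universal constants. All proofs are in the Appendix.

## 4 Analysis of the Minimax Gap

### 4.1 Baseline: Learning From State-Action Frequencies

**Proposition 1.** Fix any expert chain. Suppose a learner receives $N$ demonstrations, the kernel $P$, and the exact state-action occupancy measure of $\beta$, but no supplementary trajectories. Then there is an instance with this chain, in which $\beta$ runs the expert with probability $1/2$, where its gap is at least
$$\tfrac12\sum_yG(y)(1-p(y))^N .$$

On these instances, BC has at most twice this gap. The proposition applies to the population version of every method that weights state-action pairs individually, with any features chosen independently of the expert. To do better, a learner must use which samples belong to the same trajectory.

### 4.2 Main Results

**Definition 1 (Lead Time).** Fix a level $n>0$. State $x$ *announces* $y$ if it belongs to
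$$U_y=\{x:G(x,y)>nG(y)\}.$$
Equivalently, $\mathbb P_x(\text{visit }y)>n\,p(y)$. The lead time $\ell_h$ is the largest $\ell\in\{0,\dots,h\}$ such that $s_{h-\ell+1},\dots,s_h$ all announce $s_h$. Put
$$\Lambda(n)=\mathbb E\max_h\ell_h,\qquad \Psi_n(t)=\mathbb E\,\#\{h:\ell_h>t\},\qquad \Gamma(n,k)=\min_{t=0,1,\dots}\{kt+\Psi_n(t)\}.$$

All three quantities depend only on the expert chain and are non-increasing in $n$.

Fix an expert chain. Let $\mathcal R(N,M,C)$ be the minimax gap over all MDPs, experts and behavior policies that have this expert chain and satisfy Assumption 1. As in any minimax problem, the learner may depend on the class, and hence on the chain. Section 5 treats learners that do not.

**Theorem 1.** For every expert chain, $C\ge3$, $N\ge2$ and $M$,
$$\mathcal R(N,M,C)\ \gtrsim\ \frac{\Lambda(N)-1/H}{\ln^3H\cdot\ln(eS)} .$$
Conversely, let $k_0=\log_2(16CH^8)$. If $M\ge\mathrm{poly}(S,A,H,C)$, then for every $n>0$,
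$$\mathcal R(N,M,C)\ \le\ 4k_0\,\Lambda(n)+He^{-N/(16n)}+6/H .$$

Taking $n=N/(32\ln H)$ makes the middle term $1/H$. The two bounds then agree up to logarithmic factors in the gap and in $N$, and an additive $O(1/H)$.

Some behavior policies have exponentially large $C$. An example is an expert that makes a small random error at every step. For such policies, let $\mathcal R_{\rm KL}(N,k)$ be the minimax gap under Assumption 2 when $\mathbb P^\beta$ is revealed to the learner.

**Theorem 2.** For every expert chain, $k\ge1$, $N\ge2$ and $n>0$,
$$\frac{\Gamma(N,k)-1/H}{\ln H\cdot\ln(SH)}\ \lesssim\ \mathcal R_{\rm KL}(N,k)\ \le\ 4\,\Gamma(n,k)+He^{-N/(16n)} .$$

Both lower bounds come from the same obstruction.

**Lemma 1 (Hidden Regions).** Let $N\ge2$, and let $B_1,\dots,B_J$ be disjoint sets with $p(B_j)\le1/N$. Let $Z$ be the number of these sets that an expert trajectory visits. There is a family of instances with the given expert chain such that:

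- Assumption 1 holds with $C=\mathbb E2^Z$, and Assumption 2 holds with $k=\sum_jp(B_j)$.
- Every learner, even one that knows $P$ and $\mathbb P^\beta$, has gap at least $G(\bigcup_jB_j)/8$ on some member.

In these instances the expert is optimal, and $\beta$ is a mixture of deterministic Markov policies.

**Example.** Consider an episodic chain whose state is redrawn uniformly from $S_0$ values every $w\le H$ steps and otherwise stays fixed. Then $\Lambda(n)=w$ for $1\le n<S_0$. For $32\ln H\le N<S_0$, the minimax gap is $w$ up to logarithms, while Proposition 1 gives at least $H/8$. The case $w=H$ is the hard MDP used by Li et al. (2023).

**Summary.** Supplementary data fails when the expert spends long periods in a few regions, each too rare to appear in the demonstrations. Up to logarithms, Theorems 1 and 2 show that this is the only obstruction.

## 5 Analysis of Prompted Replay

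In this section the learner knows neither the kernel nor the expert chain.

### 5.1 What the Supplementary Dataset Provides

A *predictor* $g$ maps $(s_1,a_1,\dots,s_h)$ to an action. Let $m_g$ be its number of mistakes along a fresh expert trajectory, when it is shown the true past actions. Probabilities below include the randomness of training.

**Lemma 2 (Predictor).**

1. Under Assumption 2, $\mathbb P^\beta$ determines a predictor with $\mathbb E m_g\le k$.
2. Under Assumption 1, $M\ge16CH^8S\ln A$ trajectories yield a predictor with $\mathbb E[T\,\mathbb 1\{m_g>k_0\}]\le1/H$.
3. Under Assumption 1, for $\delta\in(0,1)$, $M\ge16S^2C^2/\delta^4$ trajectories yield a predictor with $\mathbb P(m_g>8C/\delta^2)\le\delta$. Training solves $O(M)$ convex programs of polynomial size, and $g$ is a perceptron.

Part 2 enumerates policies, while part 3 trades a larger mistake bound for efficient computation. Part 3 learns features under which most expert trajectories are individually linearly separable. Thus a per-trajectory form of the separability assumed by Li et al. (2023) can be obtained from unlabeled data.

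**Lemma 3 (Pessimistic Model).** Let $\xi=H^{-4}$. Under Assumption 1, $\mathrm{poly}(S,A,H,C)$ trajectories yield $(\hat\rho,\hat P)$ such that, with probability at least $1-\xi$:

- $0\le\hat\rho\le\rho$ and $0\le\hat P\le P$ entrywise;
- $\|\rho-\hat\rho\|_1\le\xi$;
- $\|P^E(\cdot|s)-\hat P(\cdot|s,\pi^E(s))\|_1\le\xi$ whenever $p(s)\ge\xi/S$.

When $\mathbb P^\beta$ is known, we instead take $\hat\rho=\rho$, with $\hat P=P$ on the pairs that $\beta$ can reach and $\hat P=0$ elsewhere. This model is exact along expert trajectories.

### 5.2 Main Results of Prompted Replay

Let $\hat G^\pi$ be the state-action occupancy measure of $\pi$ in the model.

> **Algorithm 1 (Prompted Replay).** Input: both datasets and an integer lag $0\le t\le H$.
>
> 1. Learn $g$ and $(\hat\rho,\hat P)$ from the supplementary dataset.
> 2. For each demonstration and each $h\ge1$ with $(h-t)_+\le T$, keep its first $(h-t)_+$ pairs. Continue in the model with actions chosen by $g$. Let $q_h(s,a)$ be the probability that the pair at step $h$ is $(s,a)$.
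> 3. Let $\hat W$ be the average of $\sum_hq_h$ over the demonstrations.
> 4. Return a policy minimizing $\|(\hat W-\hat G^\pi)_+\|_1$.

Step 2 can be approximated by sampling. Step 4 is a linear program over occupancy measures.

Define
$$\mathrm{err}(t)=\mathbb E\,\#\{h\ge1: g\text{ makes a mistake at some step in }(h-t,h]\}.$$

**Theorem 3.** Use either model from Section 5.1. In every MDP, and for every $n>0$, the gap of Algorithm 1 is at most
$$2\,\mathrm{err}(t)+2\Psi_n(t)+H\sqrt{2n/N}+O(1/H).$$
If actions do not affect transitions, the policy $s\mapsto\arg\max_a\hat W(s,a)$ has gap at most
$$4\,\mathrm{err}(t)+2\Psi_n(t)+He^{-N/(16n)}+O(1/H).$$
For the three predictors of Lemma 2, $\mathrm{err}(t)$ is at most $kt$, $(k_0+1)t$ and $8Ct/\delta^2+2\delta H$, respectively. The $O(1/H)$ terms vanish when $\mathbb P^\beta$ is known.

To compare with Theorem 2, let $k\ge1$ and $\varepsilon\in[1/H,1]$. Let $n_\varepsilon$ be the least integer $n\ge2$ with $\Gamma(n,k)\le\varepsilon H$.

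- With the first predictor and $t=\lfloor\varepsilon H/k\rfloor$, Algorithm 1 reaches gap $5\varepsilon H$ once $N\ge2n_\varepsilon/\varepsilon^2$.
- With $2\le N<n_\varepsilon$, every learner has worst-case gap $\gtrsim\varepsilon H/(\ln H\ln(SH))$, even if it knows the chain.

Under Assumption 1, the second predictor gives the same upper bound from polynomially many supplementary trajectories, with $k_0+1$ in place of $k$.

### 5.3 Positive Results of Prompted Replay

**Corollary 1 (One Demonstration).** Consider an episodic MDP under Assumption 1. Let $1\le t_{\rm mix}\le H$, and suppose that for every $h$, the law of $s_{h+t_{\rm mix}}$ given $s_h$ is within total variation $1/H$ of its unconditional law. Then with $N=1$ and polynomial $M$, Algorithm 1 with $t=t_{\rm mix}$ has gap $O(t_{\rm mix}\log(CH))$.

Only the expert is required to mix. A wrong action may be irreversible, and the bound does not involve $S$.

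**Corollary 2 (Random Walks).** Let the expert chain be the lazy simple random walk on a $d$-dimensional discrete torus of side at least $\sqrt H$, with uniform start and discount $1-1/H$. Let $\mathbb P^\beta$ be known and satisfy Assumption 2 with $k=1$. Fix $d$ and a sufficiently small $\varepsilon>0$. For large $H$, the number $N\ge1$ of demonstrations needed for worst-case gap $\varepsilon H$ is as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Learners of Proposition 1 | $\Omega(S/\sqrt H)$ | $\Omega(S\ln H/H)$ | $\Omega(S/H)$ |
| Optimal, attained by Algorithm 1 | $\Theta(S/\sqrt H)$ | $\Theta(S/H)$ | $\Theta(S/H^{d/2})$ |

BC attains the first row when actions do not affect transitions.

**Summary.** For BC, a demonstration labels the states it visits. With supplementary trajectories, it also labels the states it could easily have visited. The ratio between these two volumes is the value of the supplementary dataset.

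## 6 Conclusion

Lead times characterize the minimax gap for every expert chain, and prompted replay turns the characterization into an algorithm.

Several limits remain. The expert is deterministic, and neither the logarithms nor the polynomial bound on $M$ are optimized. When the chain is unknown and errors compound, we pay an additional $H\sqrt{n/N}$, which we have not shown to be necessary. Finally, our upper bounds cover datasets that contain a fixed fraction of exact expert trajectories, but the lower bounds use the full classes of Assumptions 1 and 2. That narrower class may admit faster rates.

## References

- Benjamini, Pemantle, Peres (1995). Martin capacity for Markov chains. *Annals of Probability*.
- Chang, Uehara, Sreenivas, Kidambi, Sun (2021). Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*.
- Charikar, Steinhardt, Valiant (2017). Learning from untrusted data. arXiv:1611.02315.
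- Chen, Huang, Golowich, Malladi, Block, Ash, Krishnamurthy, Foster (2025). The coverage principle: how pre-training enables post-training. arXiv:2510.15020.
- Janner, Fu, Zhang, Levine (2019). When to trust your model: model-based policy optimization. *NeurIPS*.
- Kausik, Tan, Tewari (2023). Learning mixtures of Markov chains and MDPs. arXiv:2211.09403.
- Khas'minskii (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*.
- Kim et al. (2022). DemoDICE: offline imitation learning with supplementary imperfect demonstrations. *ICLR*.
- Li, Xu, Yu, Luo (2023). Theoretical analysis of offline imitation with supplementary dataset. arXiv:2301.11687.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Meister, Valiant (2018). A data prism: semi-verified learning in the small-alpha regime. arXiv:1708.02740.
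- Rajaraman, Yang, Jiao, Ramchandran (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Rajaraman, Han, Yang, Ramchandran, Jiao (2021). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
- Swamy et al. (2022). Minimax optimal online imitation learning via replay estimation. arXiv:2205.15397.
- H. Xu, Zhan, Yin, Qin (2022). Discriminator-weighted offline imitation learning from suboptimal demonstrations. *ICML*.
- T. Xu, Li, Yu, Luo (2022). Understanding adversarial imitation learning in small sample regime: a stage-coupled analysis. arXiv:2208.01899.
- Yue et al. (2024). How to leverage diverse demonstrations in offline imitation learning. arXiv:2405.17476.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Technical Lemmas

Let $z\ge0$ be a function on states and $F=\sum_{i=1}^Tz(s_i)$. Since $F^2\le2\sum_iz(s_i)\sum_{j\ge i}z(s_j)$, the Markov property gives
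$$\mathbb EF^2\le2\,\mathbb EF\cdot\max_x\mathbb E_xF. \tag{1}$$
Taking $z=1$ and applying Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb E[T\mathbb 1_{\mathcal E}]\le H\sqrt{2\mathbb P(\mathcal E)}. \tag{2}$$
Under Assumption 1, Cauchy–Schwarz also gives, for every set $\mathcal E$ of trajectories,
$$\mathbb P^E(\mathcal E)^2\le C\,\mathbb P^\beta(\mathcal E). \tag{3}$$

The strong Markov property at the first entrance to $U_y$ gives $G(y)\ge p(U_y)\,nG(y)$. Hence
$$p(U_y)\le1/n. \tag{4}$$
Applied at the first time outside $U_y$, it gives, for every $x$,
$$\mathbb E_x\#\{h:s_h=y,\ s_i\notin U_y\text{ for some }i\le h\}\le nG(y). \tag{5}$$

**Lemma 4.** Suppose that $\mathbb EF\le G(y)$ and $\max_x\mathbb E_xF\le nG(y)$. The mean $\bar F$ of $N$ independent copies of $F$ satisfies
$$\mathbb E|\bar F-\mathbb EF|\le G(y)\sqrt{2n/N},\qquad \mathbb P\big(\bar F\le\mathbb EF-G(y)/2\big)\le e^{-N/(16n)}.$$

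*Proof.* By (1), $\mathbb EF^2\le2nG(y)^2$, which gives the first claim. For $v\ge0$ we have $e^{-v}\le1-v+v^2/2$. Chernoff's method therefore gives $\mathbb P(\bar F\le\mathbb EF-u)\le\exp(-Nu^2/(2\mathbb EF^2))$. Take $u=G(y)/2$. ∎

## B Proof of Results in Section 4

### B.1 Proof of Proposition 1 and Lemma 1

In both constructions, set $P(\cdot|s,a)=P^E(\cdot|s)$ for all $a$, and $r(s,a)=\mathbb 1\{a=\pi^E(s)\}$. The gap is then the expected number of wrong actions.

For Proposition 1, draw $\pi^E$ uniformly from the maps into $\{0,1\}$. Let $\beta$ run $\pi^E$ or $1-\pi^E$ with equal probability. Its occupancy measure does not depend on $\pi^E$. With probability $(1-p(y))^N$, no demonstration visits $y$. Conditionally on this event, $\pi^E(y)$ is a fair bit independent of everything the learner observes. Each visit to $y$ then costs at least $1/2$ in expectation.

For Lemma 1, let $\pi_\theta$ play $\theta_j$ on $B_j$ and $0$ elsewhere, for $\theta\in\{0,1\}^J$. Let $\beta$ draw a fresh uniform $\theta$ for each trajectory and run $\pi_\theta$. If the expert is any $\pi_\theta$, then $\mathbb P^E(\tau)/\mathbb P^\beta(\tau)=2^Z$ on its trajectories. This gives both coverage claims.

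Now draw the expert's $\theta$ uniformly. The demonstrations miss $B_j$ with probability at least $(1-1/N)^N\ge1/4$. In that case each visit to $B_j$ again costs at least $1/2$. ∎

### B.2 Proof of the Upper Bounds in Theorems 1 and 2

We use Lemmas 2 and 3, which are proved independently in Appendix C.

**Votes.** Along an expert trajectory, call $h-\ell_h$ the *anchor* of step $h$. We assign a label $\tilde a_h$ to step $h$. If $\ell_h=0$, let $\tilde a_h=a_h$. Otherwise, give $g$ the true pairs up to the anchor, followed by the later states, and feed back its own actions. Let $\tilde a_h$ be its action at step $h$. Define
$$W(y,a)=\sum_{i=0}^T\mathbb E\big[\#\{h:h-\ell_h=i,\ s_h=y,\ \tilde a_h=a\}\ \big|\ g,\ s_1,a_1,\dots,s_i,a_i\big].$$
Given $g$ and the prefix, the count depends only on future states. So $W$ can be computed from the demonstration, $g$ and the chain. Let $\bar W$ be its average over the demonstrations.

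**Each state receives enough votes.** The total $X(y)=\sum_aW(y,a)$ has mean $G(y)$. It equals a constant, from $i=0$, plus $F=\sum_{i\ge1}z(s_i)$, where
$$z(x)=\mathbb 1\{x\notin U_y\}\;\mathbb E_x\#\{h\ge1:s_h=y,\ s_2,\dots,s_h\in U_y\}.$$
The quantity $\mathbb E_xF$ is the left side of (5). By Lemma 4,
$$\mathbb P\Big(\sum_a\bar W(y,a)\le G(y)/2\Big)\le e^{-N/(16n)}. \tag{6}$$

**Few votes are wrong.** If $\tilde a_h\ne a_h$, then $g$ makes a mistake on the true trajectory at some step in $(h-\ell_h,h]$. Let $D$ count the steps $h$ for which this interval contains a mistake. Then
$$\mathbb E\sum_y\sum_{a\ne\pi^E(y)}\bar W(y,a)\le\mathbb ED .$$
Each mistake contributes to at most $\max_h\ell_h$ steps, and to at most $t$ steps with $\ell_h\le t$. Therefore
$$D\le\min\{T,\ m_g\max_h\ell_h\},\qquad D\le t\,m_g+\#\{h:\ell_h>t\}\quad\text{for every }t. \tag{7}$$

**The policy.** Call $a$ *admissible* at $y$ if $\|P^E(\cdot|y)-\hat P(\cdot|y,a)\|_1\le\xi$. Let $\hat\pi(y)$ be an admissible action with the most votes, or any action if none is admissible.

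Suppose that $\pi^E(y)$ is admissible but is not chosen. Then at least half the votes at $y$ are wrong. Outside the event in (6), the wrong votes at $y$ total at least $G(y)/4$. So the expected $G$-mass of such states is at most $4\mathbb ED+He^{-N/(16n)}$.

Let $V^{\hat\pi}\in[0,H]^S$ be the value function of $\hat\pi$. Telescoping it along the expert trajectory gives
$$V(\pi^E)-V(\hat\pi)=\sum_yG(y)\Big[r(y,\pi^E(y))-r(y,\hat\pi(y))+\big\langle P^E(\cdot|y)-P(\cdot|y,\hat\pi(y)),V^{\hat\pi}\big\rangle\Big].$$

Work on the event of Lemma 3. If $p(y)\ge\xi/S$, the expert's action is admissible. Since $P\ge\hat P$, the bracket is then at most $\mathbb 1\{\hat\pi(y)\ne\pi^E(y)\}+\xi H$. The other states have total $G$-mass at most $\xi H$, and their brackets are at most $2H$. The failure event of Lemma 3 costs at most $\xi H$. The gap is therefore at most
$$4\,\mathbb ED+He^{-N/(16n)}+3\xi H^2+\xi H .$$

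For Theorem 1, the first bound in (7) and Lemma 2(2) give $\mathbb ED\le k_0\Lambda(n)+1/H$. Also $3\xi H^2+\xi H\le2/H$.

For Theorem 2, the model is exact on the expert's pairs, so we may take $\xi=0$. The second bound in (7) and Lemma 2(1) give $\mathbb ED\le\Gamma(n,k)$. ∎

### B.3 Proof of the Lower Bound in Theorem 1

Lead times are taken at level $N$. When the chain starts from a state $x$, we keep the same sets $U_y$. Put
$$c(j)=\#\{h:\ell_h\ge j\},\qquad T_0=\lceil2H\rceil\,\lceil\log_2(2H^4)\rceil,\qquad L=\lceil2\ln T_0\rceil\lesssim\ln H .$$

**Step 1: a scale.** From any state, the chain lasts more than $\lceil2H\rceil$ steps with probability at most $1/2$. Hence $\mathbb P(T>T_0)\le1/(2H^4)$.

Let $\bar\ell=\mathbb 1\{T\le T_0\}\max_h\ell_h$. By (2), $\mathbb E\bar\ell\ge\Lambda(N)-1/H$. Since $\mathbb E\bar\ell=\sum_{u=1}^{T_0}\mathbb P(\bar\ell\ge u)$ and $\sum_{u\le T_0}1/u\le L$, some integer $u\ge1$ satisfies
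$$u\,\mathbb P(\bar\ell\ge u)\ge(\Lambda(N)-1/H)/L .$$

Let $t_i=1+i\lfloor(u-1)/L\rfloor$ for $0\le i\le L$. On $\{\bar\ell\ge u\}$ we have $c(t_L)\ge1$ and $c(t_0)\le T_0\le e^L$. By the inequality of arithmetic and geometric means, the $L$ ratios $c(t_{i+1})/c(t_i)$ then average at least $1/e$. So some consecutive pair $t=t_i$, $t'=t_{i+1}$ satisfies
$$\Delta:=t'-t+1\ge\frac uL,\qquad \Delta\,\mathbb E\frac{c(t')}{c(t)}\ge\frac{\Lambda(N)-1/H}{eL^2}, \tag{8}$$
with the convention $0/0=0$.

**Step 2: scores.** Give step $h$ the weight
$$w_h=\frac{\mathbb 1\{\ell_h\ge t\}}{\#\{h'\ge h:\ell_{h'}\ge t\}} .$$
The weights sum to at most $1+\ln T$. Hence $\mathbb E_x\sum_hw_h\le1+\ln H\le L$ for every $x$. Define
$$f_y(x)=\mathbb E_x\sum_{j=t}^{t'}w_j\,\mathbb 1\{s_j=y,\ s_1,\dots,s_j\in U_y\}.$$
Then $f_y\le L$, and $f_y$ vanishes outside $U_y$.

For $h\ge t$, the weight $w_h$ depends only on the states from step $h-t+1$ onward. Deleting earlier states does not change it. The Markov property at step $i$ thus gives
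$$f_y(s_i)=\mathbb E\Big[\sum_{h=i+t-1}^{i+t'-1}w_h\mathbb 1\{s_h=y,\ \ell_h\ge h-i+1\}\ \Big|\ s_1,\dots,s_i\Big]. \tag{9}$$
Sum (9) over $i$ and $y$. Each $h$ with $\ell_h\ge t'$ is counted $\Delta$ times, so
$$\sum_xG(x)\sum_yf_y(x)\ge\Delta\,\mathbb E\sum_hw_h\mathbb 1\{\ell_h\ge t'\}. \tag{10}$$
The right side is at least $\Delta\,\mathbb E[c(t')/c(t)]$.

Next, start the chain from any distribution $\nu$, and let $b_y=\mathbb E_\nu\sum_hw_h\mathbb 1\{s_h=y\}$. Apply (9) at the first $i$ with $f_y(s_i)>v$. This yields
$$\mathbb P_\nu\big(\max_if_y(s_i)>v\big)\le b_y/v . \tag{11}$$
Integrate $\min\{1,b_y/v\}$ over $v\in[0,L]$. The function $b\mapsto b(1+\ln(L/b))$ is concave and increasing on $[0,L]$, and $\sum_yb_y\le L$. Therefore
$$\sum_y\mathbb E_\nu\max_if_y(s_i)\le\sum_yb_y\big(1+\ln(L/b_y)\big)\le L(1+\ln S). \tag{12}$$

**Step 3: rounding.** Let $K=8L(1+\ln S)$, and draw independent thresholds $V_y$ uniformly from $[0,K]$. Put
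$$B'_y=\{x:f_y(x)>V_y\},\qquad B_y=\Big\{x\in B'_y:\sum_{y'\ne y}\mathbb P_x(\text{visit }B'_{y'})\le\tfrac14\Big\}.$$
The sets $B_y$ are disjoint, because the chain started at a point of $B'_{y'}$ visits $B'_{y'}$ with probability one. They satisfy $B_y\subseteq U_y$, so $p(B_y)\le1/N$ by (4).

After entering one of these sets, the chain visits a different one with probability at most $1/4$. Hence $\mathbb P(Z\ge i)\le4^{1-i}$, and
$$\mathbb E2^Z=1+\sum_{i\ge1}2^{i-1}\mathbb P(Z\ge i)\le3 .$$
These properties hold for every choice of thresholds.

The sum in the definition of $B_y$ is independent of $V_y$. By (12) with $\nu$ the point mass at $x$, its mean is at most $1/8$. Markov's inequality gives $\mathbb P(x\in B_y)\ge f_y(x)/(2K)$. By (8) and (10), some choice of thresholds has
$$G\Big(\bigcup_yB_y\Big)\ge\frac{\Lambda(N)-1/H}{16eL^3(1+\ln S)} .$$
Lemma 1 completes the proof. ∎

### B.4 Proof of the Lower Bound in Theorem 2

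Write $\Gamma=\Gamma(N,k)$. We may assume $\Gamma\ge1/H$. Keep $c$ and $L$ from B.3, and let $\bar c(j)=\mathbb Ec(j)=\Psi_N(j-1)$.

Take $u=\lfloor\Gamma/(2k)\rfloor+1$. The definition of $\Gamma$ gives $\bar c(u)\ge\Gamma/2$, while $\bar c(1)\le H$. Thus $\bar c(u)/\bar c(1)\ge1/(2H^2)\ge e^{-L}$. On the grid $t_i$ of Step 1, some consecutive pair $t\le t'$ therefore satisfies
$$u/L\le\Delta\le u,\qquad \bar c(t')\ge\bar c(t)/e,\qquad \bar c(t')\ge\Gamma/2 .$$

Define $f_y$ as in Step 2, now with $w_h=\mathbb 1\{\ell_h\ge t\}$. Equations (9), (10) and (11) still hold, and $\sum_yf_y(x)\le\Delta$. For $\nu=\rho$ we have $\sum_yb_y=\bar c(t)$.

Integrate (11) over $[0,\Delta]$, using the trivial bound $1$ for $v\le\bar c(t)/S$. Since $\Delta/\bar c(t)\le1+2/\Gamma\le3H$,
$$\sum_y\mathbb E\max_if_y(s_i)\le\bar c(t)L',\qquad\text{where }L'=1+\ln(3SH).$$

Draw independent thresholds $V_y$ uniformly from $[0,\Delta]$, and let $B_y=\{f_y>V_y\}\subseteq U_y$. A state $x$ is covered with probability at least
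$$1-\exp\Big(-\sum_yf_y(x)/\Delta\Big)\ge\sum_yf_y(x)/(2\Delta).$$
Let $m=\bar c(t')/2$ and $\lambda=\Delta/(4eL')$. By (10) and the preceding bounds,
$$\mathbb E\,G\Big(\bigcup_yB_y\Big)\ge m,\qquad \lambda\,\mathbb E\sum_yp(B_y)\le m/2 .$$
Fix thresholds with $G(\bigcup_yB_y)\ge m/2+\lambda\sum_yp(B_y)$. Make the sets disjoint without changing their union, and discard those with $G(B_y)<\lambda p(B_y)$. The remaining mass is at least $m/2\ge\Gamma/8$.

Select the remaining sets one at a time, stopping before $\sum p(B_y)$ would exceed $k$. If all are selected, their mass is at least $\Gamma/8$. Otherwise $\sum p(B_y)\ge k-1/N\ge k/2$, and the selected mass is at least
$$\lambda k/2\ge\Gamma/(16eLL').$$
Lemma 1 completes the proof. ∎

## C Proof of Results in Section 5

### C.1 Proof of Lemma 2

**Part 1.** Let $g$ choose the most likely next action under $\mathbb P^\beta$ given the history. On an expert trajectory the transition probabilities cancel, so
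$$\frac{\mathbb P^E(\tau)}{\mathbb P^\beta(\tau)}=\prod_h\frac1{\mathbb P^\beta(a_h\mid s_1,a_1,\dots,s_h)}.$$
Every factor is at least $1$, and each mistake contributes a factor of at least $2$. Take logarithms and expectations.

**Part 2.** Let $b=1/(16CH^8)$. Give each of the $A^S$ deterministic policies weight $1$, and let $\mu_i$ be the normalized weights before the $i$-th supplementary trajectory. Call a trajectory *surprising* for $\mu$ if the policies consistent with it have $\mu$-mass below $b$. When trajectory $i$ is surprising for $\mu_i$, double the weight of every policy consistent with it.

Let $J$ count the surprising trajectories that are consistent with $\pi^E$. The total weight grows by a factor of at most $1+b$ per round. Hence $2^J\le A^S(1+b)^M$, which gives $J/M\le4b$.

Choose $I$ uniformly from $\{1,\dots,M\}$. Trajectory $i$ is independent of $\mu_i$. So a fresh trajectory of $\beta$ is both consistent with $\pi^E$ and surprising for $\mu_I$ with probability $\mathbb EJ/M\le4b$. By (3) and Jensen's inequality, a fresh expert trajectory is surprising with probability at most $\sqrt{4Cb}=1/(2H^4)$.

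Let $g$ take the $\mu_I$-weighted plurality vote among the policies consistent with the history. Each mistake at least halves their mass. On a trajectory that is not surprising, $m_g\le\log_2(1/b)=k_0$. Now apply (2).

**Part 3.** Let $b=\delta^2/(2C)$. Let $\mathcal K$ be the set of positive semidefinite $SA\times SA$ matrices with diagonal entries at most $1$. For a trajectory $\tau$, let $\mathcal V(\tau)$ be the convex hull of the vectors $\mathbf e_{s_h,a_h}-\mathbf e_{s_h,a}$ with $h\le T$ and $a\ne a_h$.

Call $\tau$ surprising for $\Sigma$ if some $v\in\mathcal V(\tau)$ has $v^\top\Sigma v<b$. Start from $\Sigma_1=0$. On a surprising trajectory with witness $v_i$, let $\Sigma_{i+1}$ be the Frobenius projection of $\Sigma_i+\eta v_iv_i^\top$ onto $\mathcal K$, where $\eta=S/(2\sqrt M)$. Otherwise leave the matrix unchanged. The test and the projection are convex programs.

Let $\phi$ be the indicator vector of the pairs $(s,\pi^E(s))$, and $\Sigma^*=\phi\phi^\top\in\mathcal K$. We have $\|\Sigma^*\|_F=S$ and $\|v_iv_i^\top\|_F\le2$. Telescoping $\|\Sigma_i-\Sigma^*\|_F^2$ over the updates gives
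$$\sum_iv_i^\top(\Sigma^*-\Sigma_i)v_i\le\frac{S^2}{2\eta}+2\eta M=2S\sqrt M .$$
The term $v_i^\top\Sigma^*v_i$ is nonnegative, and it equals $1$ if the trajectory is consistent with $\pi^E$. With $J$ and $I$ as in Part 2, we get $J/M\le b+2S/\sqrt M\le2b$. So an expert trajectory is surprising for $\Sigma=\Sigma_I$ with probability at most $\sqrt{2Cb}=\delta$.

The predictor starts each trajectory with $u=0$ and predicts $\hat a\in\arg\max_a(\Sigma u)_{s_h,a}$. After a mistake, it adds $v=\mathbf e_{s_h,a_h}-\mathbf e_{s_h,\hat a}$ to $u$. Just before this update, $u^\top\Sigma v\le0$ and $v^\top\Sigma v\le4$.

After $m\ge1$ mistakes we therefore have $u^\top\Sigma u\le4m$ and $u/m\in\mathcal V(\tau)$. If $\tau$ is not surprising, then $bm^2\le4m$, so $m\le8C/\delta^2$. ∎

### C.2 Proof of Lemma 3

Let $u=\xi/(2S)$, $m=\lceil u^{-2}\ln(8S^2A/\xi)\rceil$, and $M\ge8mS^2C/\xi^2$. For a pair that occurs at least $m$ times, compute the next-state frequencies over its first $m$ occurrences. Subtract $u$ from each frequency and truncate at zero. For all other pairs, set $\hat P=0$. Define $\hat\rho$ in the same way from the first $m$ initial states.

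The outcomes at successive occurrences of a pair can be generated in advance as an i.i.d. sequence. By Hoeffding's inequality and a union bound, all the frequencies are within $u$ of their means with probability at least $1-\xi/2$. On this event, the estimates lie below the truth, and every estimated row has $\ell_1$ error at most $2uS=\xi$.

Suppose that $p(s)\ge\xi/S$. By (3), a supplementary trajectory contains $(s,\pi^E(s))$ with probability at least $\xi^2/(S^2C)$. By Chernoff's inequality, this pair occurs fewer than $m$ times with probability at most $e^{-m}\le\xi/(2S)$. A union bound over $s$ finishes the proof. ∎

### C.3 Proof of Theorem 3

Condition on the training phase and work on the event of Lemma 3. Its failure costs at most $\xi H$. Let $G^\pi$ be the true state-action occupancy measure of $\pi$, and abbreviate $G^{\pi^E}$ and $\hat G^{\pi^E}$ to $G^E$ and $\hat G^E$.

**Reduction to estimation.** The model is the true MDP with additional killing: a transition survives with probability $\hat P/P$, and an initial state with probability $\hat\rho/\rho$. Along an expert trajectory, mark each step whose arrival is killed. The states with $p(s)<\xi/S$ have total $G$-mass at most $\xi H$, so the expected number of marks is at most $\xi+2\xi H\le3\xi H$. It follows that $\|G^E-\hat G^E\|_1\le3\xi H^2$.

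Rewards lie in $[0,1]$, and $G^{\hat\pi}\ge\hat G^{\hat\pi}$. Together with the optimality of $\hat\pi$ in step 4, this gives
$$\begin{aligned}
V(\pi^E)-V(\hat\pi)&\le\|(G^E-\hat W)_+\|_1+\|(\hat W-\hat G^{\hat\pi})_+\|_1\\
&\le\|(G^E-\hat W)_+\|_1+\|(\hat W-\hat G^E)_+\|_1\\
&\le\|\hat W-G^E\|_1+3\xi H^2 .
\end{aligned}\tag{13}$$

**Rollout error.** Define $\bar X$ like $\hat W$, but continue each prefix with the expert in the true MDP. Then $\mathbb E\bar X=G^E$.

Couple each rollout with the true continuation of its prefix. They have the same outcome at step $h$ unless $(h-t,h]$ contains a mistake or a mark. Averaging over the training phase on the event of Lemma 3, and using $t\le H$,
$$\mathbb E\|\hat W-\bar X\|_1\le2\,\mathrm{err}(t)+6\xi H^2 . \tag{14}$$

**Sampling error.** The measure $\bar X$ is supported on the expert's pairs, so we index it by states. Fix $y$, and define
$$z(x)=\mathbb P_x\big(s_{t+1}=y,\ s_i\notin U_y\text{ for some }i\le t+1\big),$$
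$$X'(y)=\sum_{h\le t}\mathbb P(s_h=y)+\sum_{i=1}^Tz(s_i).$$
Let $\bar X'$ be the average of $X'$ over the demonstrations. Then $\bar X'(y)\le\bar X(y)$. Moreover $\mathbb EX'(y)=G(y)-\psi_y$, where $\psi_y=\mathbb E\#\{h:s_h=y,\ \ell_h>t\}$ and $\sum_y\psi_y=\Psi_n(t)$.

By (5), Lemma 4 applies to $\sum_iz(s_i)$. Hence
$$\begin{aligned}
\mathbb E|\bar X(y)-G(y)|&=2\,\mathbb E\big(G(y)-\bar X(y)\big)_+\\
&\le2\psi_y+\mathbb E|\bar X'(y)-\mathbb EX'(y)|\\
&\le2\psi_y+G(y)\sqrt{2n/N}.
\end{aligned}$$
Summing over $y$ and combining with (13) and (14) proves the first bound.

**Plurality.** If the plurality action at $y$ is wrong, then $\sum_a|\hat W(y,a)-\bar X(y,a)|\ge\bar X(y)$. By Lemma 4, $\bar X(y)\ge G(y)/2-\psi_y$ except with probability $e^{-N/(16n)}$. Outside that event,
$$G(y)\,\mathbb 1\{\text{wrong at }y\}\le2\psi_y+2\sum_a|\hat W(y,a)-\bar X(y,a)| .$$
When actions do not affect transitions, the gap is at most the expected $G$-mass of the wrong states. Sum over $y$ and use (14).

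**The three predictors.** We always have $\mathrm{err}(t)\le t\,\mathbb Em_g$. Since $m_g\le T$, this covers the first two predictors.

For the third, the first $\lfloor8C/\delta^2\rfloor$ mistakes affect at most $8Ct/\delta^2$ indices. A further mistake occurs with probability at most $\delta$. From that stopping time on, at most $H+t\le2H$ indices are affected in expectation.

When $\mathbb P^\beta$ is known, the whole proof holds with $\xi=0$. ∎

### C.4 Proof of Corollary 1

Take $t=t_{\rm mix}$ and the predictor of Lemma 2(2). Each of the $H$ terms of $\bar X$ is within $\ell_1$ distance $2/H$ of the expert's law at that step. Hence $\|\bar X-G^E\|_1\le2$ for every demonstration. Apply (13) and (14). ∎

### C.5 Proof of Corollary 2

Here constants may depend on $d$, and in the upper bound also on $\varepsilon$. Let $Q$ be the transition matrix of the walk and $\gamma=1-1/H$. The matrix $Q$ is symmetric with eigenvalues in $[0,1]$. We use the standard return estimate
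$$Q^j(y,y)\asymp(1+j)^{-d/2}+1/S .$$
Also $G(y)=H/S$ and $G(x,y)=\sum_{j\ge0}\gamma^jQ^j(x,y)$.

**First row.** The return estimate gives $G(y,y)\asymp\sqrt H$, $\ln H$ and $1$ in the three cases. Since $1/p(y)=S\,G(y,y)/H$, Proposition 1 gives the claim.

**Upper bound.** Bound the indicator of $x\in U_y$ by $G(x,y)/(nG(y))$. This gives
$$\Psi_n(t)\le\frac1n\sum_{x,y}Q^t(x,y)G(x,y)=\frac1n\sum_{j\ge0}\gamma^j\operatorname{tr}Q^{t+j}\le\frac Hn\operatorname{tr}Q^t .$$
For $t=\lfloor\varepsilon H/6\rfloor$ we have $\operatorname{tr}Q^t=O(S/H^{d/2})$. Apply Theorem 3 with $n=6\operatorname{tr}(Q^t)/\varepsilon$ and $N\ge18n/\varepsilon^2$. Each of its three terms is at most $\varepsilon H/3$.

**Lower bound.** We may assume that $S/H^{d/2}$ exceeds a large constant. Let $w=\lfloor\sqrt H\rfloor$, and partition the torus into boxes with sides between $w$ and $2w$. Let $B^+$ be the set of states within distance $w$ of a box $B$.

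By Kolmogorov's maximal inequality, a walk started in $B$ spends $\Omega(H)$ steps in $B^+$ in expectation. The strong Markov property then gives
$$p(B)=O\big(G(B^+)/H\big)=O(H^{d/2}/S).$$
There are $\Theta(S/H^{d/2})$ boxes. A sufficiently small constant fraction of them therefore has $\sum p(B)\le1$ and total $G$-mass $\Omega(H)$. By Lemma 1, the gap is $\Omega(H)$ as long as $N$ is below a small constant multiple of $S/H^{d/2}$. ∎
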